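# Exactly Unbiased and Efficient Estimation with Pairwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much precision must be given up for exact unbiasedness in a linear regression with i.i.d. disturbances of unknown distribution. The main result shows that, to first order, none need be, even when the number of coefficients $k$ is proportional to the sample size $n$. For almost every design there is a single estimator that is unbiased in finite samples under every disturbance distribution with mean zero. Under every smooth strictly log-concave distribution, it also attains asymptotically the minimax risk of a statistician who knows the distribution and is free to be biased. This holds when $k\to\infty$ and $\limsup k/n<1/2$, and it can fail at $k/n=1/2$. When leverages are small, an explicit exactly unbiased estimator attains the Fisher information bound for arbitrary designs, without any shape restriction.

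**Keywords:** Linear regression model, unbiased estimation, adaptive estimation, Gauss–Markov theorem, many regressors.

**JEL:** C01, C13, C14, C20

## 1 Introduction

Can a regression estimator be unbiased whatever the distribution of the disturbances, and still be as precise as the best estimator available to someone who knows that distribution? Consider the model

$$y_i=\beta_0+x_i'\beta+u_i,\qquad i=1,\dots,n, \tag{1}$$

with $K\ge1$ fixed regressors, $k=K+1$ coefficients $\theta=(\beta_0,\beta')'$, and i.i.d. disturbances $u_i\sim F$ with mean zero. Call an estimator *exactly unbiased* if, at the given $n$, its expectation is $\theta$ for every $\theta$ and every such $F$. Neither symmetry nor a second moment is assumed.

Chan and Mátyás (2024) estimate the slope by averaging the slopes of pairs of observations. With weights that depend on the regressors only, such an average is exactly unbiased. It is also linear in $y$, so it cannot improve on Ordinary Least Squares (OLS).

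Here the pairs are used differently. A bounded statistic is computed once from the observations and once from their partners. If the regression function drops out of both values, they have the same distribution. Their difference can then be added to OLS without creating bias, however nonlinear it is. Both pairing schemes of Chan and Mátyás have a role:

- In the *adjacent* approach, the observations are placed on a circle and each is paired with its successor. Varying the circular order leads to the main result.
- In the *full-pairwise* approach, observation $i$ is paired with $i+s$ modulo $n$, for every lag $s$. This leads to an explicit estimator.

Earlier work has treated unbiasedness and efficiency largely apart. Hansen (2022) proves that OLS is best among estimators that remain unbiased under independent but not identically distributed disturbances. If arbitrary dependence is allowed too, every unbiased estimator is linear (Pötscher and Preinerstorfer, 2022; Portnoy, 2022). Under i.i.d. disturbances, quadratic unbiased estimators can beat OLS at some distributions (Anderson, 1962; Pötscher and Preinerstorfer, 2022). These examples do not say how much can be gained. Lei and Wooldridge (2022) review this literature.

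Adaptive estimators attain the information bound for fixed $k$ (Bickel, 1982; Newey, 1988), but the known argument for their unbiasedness requires symmetric disturbances (Andrews, 1986). For $k$ proportional to $n$, Bean et al. (2013) find the optimal M-estimator for Gaussian regressors and known log-concave $F$. To my knowledge, exact unbiasedness without symmetry has not been combined with efficiency for general designs, even with one regressor.

Removing both the regressors and their permuted copies is a device borrowed from exact testing (Lei and Bickel, 2021; Guan, 2024; Wen, Wang and Wang, 2025). The new point is that the resulting statistics are rich enough to deliver full efficiency.

## 2 The Main Results

Let $X$ have rows $x_i'$, and let $Z=[\mathbf 1,X]$ have rank $k$. Write $P$ for the projection on the column space of $Z$, and put $M=I-P$, $h_i=P_{ii}$ and $r=My=Mu$. The risk of an estimator is

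$$R(\hat\theta,F)=\sup_\theta E\,|Z(\hat\theta-\theta)|^2 .$$

OLS has risk $k\sigma^2$, where $\sigma^2$ is the variance of $F$. If $F$ is known and $\sigma^2<\infty$, the smallest risk of any estimator, biased or not, is that of the Pitman estimator (Kiefer, 1957):

$$R^*(F)=E\,\big|Pu-E[Pu\mid r]\big|^2 . \tag{2}$$

The information inequality gives $R^*(F)\ge k/\mathcal I$, where $\mathcal I$ is the Fisher information of $F$ for location. Dots denote derivatives. Consider the following assumptions.

**Assumption 1.** $n\ge 2k$, and $X$ lies outside the Lebesgue null set given by Lemma 2 of the Appendix. This set depends only on $n$ and $k$.

**Assumption 2.** $F$ has mean zero and a density $e^{-\rho}$ on $\mathbb R$, where $\rho$ is twice continuously differentiable, $\ddot\rho>0$ and $\mathcal I=E\dot\rho(u_1)^2<\infty$.

Regressors drawn from a joint density avoid the null set with probability one. Assumption 2 covers the centred logistic, extreme value and skew-normal laws. It is needed for efficiency only.

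**Proposition 1.** *(a) For every design satisfying Assumption 1 there is an exactly unbiased estimator $\hat\theta$, depending only on $y$ and $X$, such that*

$$R(\hat\theta,F)\,/\,R^*(F)\longrightarrow1 \tag{3}$$

*for every $F$ satisfying Assumption 2, along every sequence of such designs with $k\to\infty$ and $\limsup k/n<1/2$.*

*(b) For any one $F$ satisfying Assumption 2 there is an exactly unbiased estimator, tuned to $F$, for which (3) holds along every sequence of such designs with $k\to\infty$. This includes $n=2k$.*

*In both cases $\hat\theta-\hat\theta_{OLS}$ is a bounded function of $y$.*

The constant $1/2$ in part (a) cannot be raised.

**Proposition 2.** *Let $F$ satisfy Assumption 2 and have a non-zero third moment, and let $\check F$ be the law of $-u_1$, so that $R^*(\check F)=R^*(F)$. There is $c>0$ such that, whenever $n=2k$, there is a non-empty open set of designs on which every estimator satisfies*

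$$\max\{R(\hat\theta,F),R(\hat\theta,\check F)\}\ge R^*(F)+ck .$$

All proofs are in the Mathematical Appendix.

**Remark 1.** The gain over OLS is of first order. Suppose that $\max_i|h_i-\alpha|\to0$ for some $\alpha\in(0,1)$ and that $\max_{i\ne l}|P_{il}|\to0$, as happens with i.i.d. Gaussian regressors. Let $F$ be non-normal and satisfy Assumption 2, and let $\kappa_{j+1}$ be its first non-zero cumulant beyond the variance. With powers taken coordinatewise,

$$E\,(Pu)'r^j=\kappa_{j+1}\sum_{i,l}P_{il}M_{il}^j=n\kappa_{j+1}\{\alpha(1-\alpha)^j+o(1)\},\qquad E|r^j|^2=O(n).$$

Regressing $Pu$ on $Pr^j$ therefore gives $\limsup R^*(F)/(k\sigma^2)<1$.

**Remark 2.** Proposition 1 is an attainability result. Its estimator is not meant for computation, and no rate is claimed in (3). Outside Assumption 2 its variance is finite whenever that of OLS is, but it may be large. Section 3.4 gives a computable estimator for designs with small leverages.

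## 3 Some Analytical Results

### 3.1 Notations and Definitions

Let $\mathcal C$ be the column space of $Z$. A *correction* is a map $T:\mathcal C^\perp\to\mathcal C$. It defines an estimator through $Z\hat\theta=Py-T(r)$, with risk

$$R(T,F)=E|Pu-T(r)|^2=R^*(F)+E\big|T(r)-E[Pu\mid r]\big|^2. \tag{4}$$

Scalar functions act on vectors coordinatewise. A permutation $\pi$ is identified with its matrix, so that $(\pi t)_{\pi(i)}=t_i$. The set of mean-zero log-concave laws with variance at most $J$ is denoted by $\mathcal G_J$. Moments of each order are uniformly bounded on $\mathcal G_J$.

Let $p(d)$ be the number of partitions of the integer $d$. The expectation of a polynomial of degree at most $d$ in $u$ is a linear combination of products $\prod_m Eu_1^{j_m}$ with $j_m\ge2$ and $\sum_m j_m\le d$. Counting the empty product, there are $p(d)$ of these, whatever $n$ is.

### 3.2 Adjacent Case

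A circular order of the observations is an $n$-cycle $\pi$. Define

$$L_\pi=\{t\in\mathcal C^\perp:\pi t\in\mathcal C^\perp\}.$$

These are the vectors orthogonal to the constant, the regressors and the adjacent differences $x_{\pi(i)}-x_i$. Hence $\dim L_\pi\ge n-2k+1$. For $t\in L_\pi$ and a bounded measurable function $g$, call

$$g\Big(\sum_it_iy_i\Big)-g\Big(\sum_it_iy_{\pi(i)}\Big) \tag{5}$$

a *pair contrast*. Both sums are functions of $r$, and they have the same distribution. A pair contrast therefore has mean zero under every $F$.

At $n=2k$, a circular order typically supplies just one vector $t$, up to scale. Even then, pair contrasts reproduce any polynomial correction of fixed degree in all but a bounded number of directions.

**Proposition 3.** *Let Assumption 1 hold, and let $T$ be a polynomial correction of degree at most $d$, where $1\le d\le n-k$. For any $B,\epsilon>0$ there is a correction $\tilde T$, a finite sum of pair contrasts with coefficients in $\mathcal C$, such that*

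$$R(\tilde T,F)\le R(T,F)+p(d)\sigma^2+\epsilon$$

*for all mean-zero $F$ with $E|u_1|^{2d+1}\le B$. In particular, $\tilde T$ is bounded and its estimator is exactly unbiased.*

The price $p(d)\sigma^2$ does not grow with $n$ or $k$. Truncating $T$ itself would not do, since truncation creates bias. The proof first finds a representation in which truncation leaves the mean unchanged.

### 3.3 Polynomial Corrections

Proposition 3 is useful if polynomials of bounded degree come close to the Pitman risk. They do so for every design.

**Proposition 4.** *(a) Let $F$ satisfy Assumption 2 and let $\epsilon>0$. There are $d$ and $k_0$ such that every design with $k\ge k_0$ admits a polynomial correction of degree at most $d$ with $R(T,F)\le R^*(F)+\epsilon k$.*

*(b) For each integer $J\ge3$ there are $d_J$ and $k_J$ with the following property. Every design with $k\ge k_J$ and $k/n\le1/2-1/J$ admits a single polynomial correction $T_J$, of degree at most $d_J$, such that*

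$$R(T_J,F)\le R^*(F)+\epsilon_J(F)\,k$$

*for all $F\in\mathcal G_J$ satisfying Assumption 2. Here $\epsilon_J(F)$ does not depend on the design and tends to zero as $J\to\infty$.*

The proof approximates $E[Pu\mid r]$ by a bounded number of Langevin steps, using the synchronous coupling familiar from sampling theory (see, e.g., Durmus and Moulines, 2019). Each step is then replaced by a polynomial, as Montanari and Wein (2022) do for message passing with a Gaussian matrix. Bizeul (2027) obtains dimension-free polynomial approximation under strongly log-concave measures. Here the matrix is arbitrary, the law need not be strongly log-concave, and one polynomial must serve many laws, so a direct argument is given.

### 3.4 Full-pairwise Case

Let $X_c$ be the centred version of $X$. Put $S=X_c'X_c$, and let $A=X_cS^{-1/2}$ have rows $a_i'$. Set $h=\max_ih_i$ and $m=1+\lfloor\log(1/h)\rfloor$.

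Fix compactly supported $C^2$ functions $\chi_1,\chi_2,\dots$ that are bounded by one together with their first two derivatives. Their span must approximate every compactly supported $C^1$ function, and its derivative, uniformly. Rescaled cubic B-splines with dyadic knots will do. Write $\chi=(\chi_1,\dots,\chi_m)'$.

**Step 1.** For $z\in\mathbb R^n$, let $G=n^{-1}\sum_i\chi(z_i)\chi(z_i)'$ and $\nu=n^{-1}\sum_i\dot\chi(z_i)$, and define

$$c(z)=\frac{(G+I/m)^{-1}\nu}{1/m+\nu'(G+I/m)^{-1}\nu},\qquad \Psi(z)=\sum_ia_i\,\chi(z_i)'c(z).$$

This is a one-step update with a series estimate of the score, in the manner of Cox (1985) and Newey (1988).

**Step 2.** For $s=0,\dots,n-1$, let $\pi_s$ be the cyclic shift by $s$ places, and let $M_s$ be the residual maker of $[\mathbf 1,X,\pi_sX]$.

**Step 3.** Set

$$\hat\beta=\hat\beta_{OLS}+S^{-1/2}\,\frac1n\sum_{s=0}^{n-1}\big\{\Psi(M_sy)-\Psi(M_s\pi_sy)\big\},\qquad\hat\beta_0=\bar y-\bar x'\hat\beta. \tag{6}$$

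**Proposition 5.** *The estimator (6) is exactly unbiased for every design. Suppose that $h\to0$, with $K$ fixed or growing, and that $E|u_1|^q<\infty$ for some $q>2$. Then*

$$K^{-1}E\,|S^{1/2}(\hat\beta-\beta)|^2\longrightarrow1/\mathcal I,$$

*where the limit is zero if $F$ does not have finite Fisher information. If $\mathcal I<\infty$ and $K$ is fixed, then $S^{1/2}(\hat\beta-\beta)\overset d\to N(0,\mathcal I^{-1}I_K)$.*

### 3.5 What about the Intercept?

In one direction unbiasedness does have a cost. For fixed $\beta$, the variables $y_i-x_i'\beta$ form a sample from an unrestricted law with mean $\beta_0$. By Halmos (1946), no exactly unbiased estimator of $\beta_0+\bar x'\beta$ has variance below $\sigma^2/n$. This direction thus contributes at least $\sigma^2$ to the risk, even when the Pitman estimator does better. That is why Proposition 1 lets $k$ grow and Proposition 5 concerns the slopes.

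## 4 Conclusion

When the disturbances may have different distributions, insisting on unbiasedness rules out any improvement on OLS. When they share one unknown distribution, the same requirement is asymptotically free. Comparing observations with their partners removes the bias exactly and still permits the efficiency of a known distribution. With small leverages this needs little more than a finite variance. For smooth strictly log-concave disturbances it persists up to one coefficient for every two observations. Whether log-concavity can be dropped in that range remains open.

## Mathematical Appendix

Constants $C$ may change from line to line and never depend on the design.

### Proof of Proposition 1

We use Propositions 3 and 4, which are proved below. Enlarge $k_J$ so that $k_J\ge\max\{J,d_J,J^2p(d_J)\}$. Call $J\ge3$ admissible if $k\ge k_J$ and $k/n\le1/2-1/J$. If no $J$ is admissible, use OLS.

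Otherwise take the largest admissible $J$. Then $d_J\le k\le n-k$. Proposition 3 with $\epsilon=1$ turns $T_J$ into a bounded correction whose estimator is exactly unbiased. Its risk is at most $R(T_J,F)+2k/J$ for all $F\in\mathcal G_J$.

Along the sequences in part (a), $J\to\infty$, so the risk is $R^*(F)+o(k)$. Since $R^*(F)\ge k/\mathcal I$, (3) follows. Part (b) follows in the same way from Proposition 4(a), with $\epsilon$ decreasing to zero slowly enough. ∎

### Proof of Proposition 2

Split the observations into $k$ pairs, and first let $\mathcal C$ consist of the vectors that are constant on each pair. Swapping the members of every pair and changing all signs fixes $r$, negates $Pu$, and maps $F^n$ to $\check F^n$. Under the mixture $(F^n+\check F^n)/2$ we therefore have $E[Pu\mid r]=0$. The Pitman risk of the mixture is $k\sigma^2$, and it is a lower bound for $\max\{R(\hat\theta,F),R(\hat\theta,\check F)\}$.

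On the other hand, $E(u_1+u_2)(u_1-u_2)^2=2Eu_1^3\neq0$. Regressing each pair sum on the squared pair difference gives $R^*(F)\le k(\sigma^2-2c)$ for some $c=c(F)>0$.

It remains to check that both Pitman risks are continuous in the design. Rotating $\mathcal C$ is equivalent to rotating $u$. As the rotation tends to the identity, the density of the rotated vector converges in $L^1$ with weight $1+|z|^2$, by Scheffé's lemma. Let $f_0(r),f_1(r),f_2(r)$ be the integrals over $v\in\mathcal C$ of $1,v,|v|^2$ against the density at $r+v$. These converge in $L^1$. The Pitman risk is $\int(f_2-|f_1|^2/f_0)$, with $|f_1|^2/f_0\le f_2$, so it converges by generalised dominated convergence. ∎

### Proof of Proposition 3

The next two lemmas allow $K=0$. Unit vectors are denoted by $\mathbf e_i$.

**Lemma 1.** *Let $n\ge2K+3$. For almost every $X$ and every $n$-cycle $\pi$, $\dim L_\pi=n-2K-1$, and the sets $\{t\in L_\pi:t_i=0\}$, $i=1,\dots,n$, are distinct hyperplanes of $L_\pi$.*

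*Proof.* It suffices that $[\mathbf 1,X,\pi'X,\mathbf e_a,\mathbf e_b]$ has full column rank for all $a\ne b$. Minors are polynomials in $X$, so one example for each $(\pi,a,b)$ is enough.

Deleting $a$ and $b$ from the circle leaves two arcs with at least $2K+1$ points in total. They contain $K$ disjoint pairs $(i,\pi(i))$. Take the corresponding $\mathbf e_{\pi(i)}$ as the columns of $X$. The matrix then consists of $\mathbf 1$ and $2K+2<n$ distinct unit vectors. ∎

Let $p_2(j)$ be the number of partitions of $j$ with no part equal to one.

**Lemma 2.** *Let $n\ge\max\{2K+2,3\}$. For almost every $X$ and every $1\le j\le n-K-1$, the polynomials*

$$(t'r)^j-((\pi t)'r)^j,\qquad \pi\text{ an }n\text{-cycle},\quad t\in L_\pi, \tag{7}$$

*span a subspace of codimension at most $p_2(j)$ in the forms of degree $j$ on $\mathcal C^\perp$.*

*Proof.* The powers $(t'r)^j$, $t\in\mathcal C^\perp$, span the forms of degree $j$. A linear functional on these forms is thus determined by its values $H(t)$ on the powers, and $H$ is itself a form of degree $j$. The codimension is therefore the dimension of

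$$\mathcal N(X)=\{H:\ H(t)=H(\pi t)\text{ for all }n\text{-cycles }\pi\text{ and all }t\in L_\pi\}.$$

Call $X$ regular if $\dim L_\pi=n-2K-1$ for all $n$-cycles. On regular designs the projection on $L_\pi$ is a rational function of $X$. The dimension of the span of (7) is then the rank of a finite matrix with entries rational in $X$. Its value at almost every $X$ is at least its value at any one regular design. So it suffices to find one regular $X$ with $\dim\mathcal N(X)\le p_2(j)$. We use induction on $K$.

For $K=0$, every $L_\pi$ equals $\mathbf 1^\perp$. Extend $H\in\mathcal N$ to $\mathbb R^n$ by centring its argument. It is invariant under all $n$-cycles, and hence under the alternating group. It is thus the sum of a symmetric and an alternating polynomial. The latter is divisible by the Vandermonde determinant, of degree $\binom n2>j$, and so vanishes. On $\mathbf 1^\perp$, a symmetric form is a polynomial in the power sums of orders $2,3,\dots$. This gives $\dim\mathcal N\le p_2(j)$.

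For $K\ge1$, we have $n-1\ge2(K-1)+3$. Choose an $(n-1)\times(K-1)$ design $\bar X$ that satisfies both the induction hypothesis and Lemma 1. Set

$$X=\begin{pmatrix}\bar X&0\\0&1\end{pmatrix}.$$

Its residual space consists of the vectors $t=(\bar t,0)$ with $\bar t$ in the residual space of $\bar X$.

Every $n$-cycle $\pi$ arises from a unique $(n-1)$-cycle $\bar\pi$ by inserting $n$ after a unique index $i$, and every pair $(\bar\pi,i)$ occurs. We have $(\pi t)_n=\bar t_i$. If $\bar t_i=0$, then $\pi t=(\bar\pi\bar t,0)$. Consequently

$$L_\pi=\{(\bar t,0):\ \bar t\in L_{\bar\pi},\ \bar t_i=0\}.$$

By Lemma 1, $X$ is regular. If $H\in\mathcal N(X)$, the form $H(\bar t,0)-H(\bar\pi\bar t,0)$ vanishes on $n-1$ distinct hyperplanes of $L_{\bar\pi}$. Its degree is $j\le n-2$, so it vanishes on all of $L_{\bar\pi}$. Hence $\dim\mathcal N(X)\le\dim\mathcal N(\bar X)\le p_2(j)$. ∎

Now let $\mathcal U$ be the span of the polynomials (7) for $1\le j\le d$. Among polynomials of degree at most $d$ on $\mathcal C^\perp$, it has codimension at most $1+\sum_{j=1}^dp_2(j)=p(d)$. The subspace $\{a\in\mathcal C:a'T\in\mathcal U\}$ therefore has codimension at most $p(d)$ in $\mathcal C$. Let $P_0$ be the projection on it. Then

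$$R(P_0T,F)=E|P_0(Pu-T)|^2+E|(P-P_0)u|^2\le R(T,F)+p(d)\sigma^2 .$$

The map $P_0T$ is a finite sum of polynomials (7) with coefficients in $\mathcal C$. In each term replace the function $s^j$ by its truncation to $[-b,b]$. The terms become pair contrasts. As $b\to\infty$, their sum converges to $P_0T$ in mean square, uniformly over the laws with $E|u_1|^{2d+1}\le B$. A large $b$ gives $\tilde T$. ∎

### Proof of Proposition 4

A *recipe* is a triple $(\varphi,\gamma,N)$ with $\varphi(s)=\psi_0(s)+\lambda s$. Here $\lambda,\gamma$ are positive rationals, $N$ is a positive integer and $\psi_0(0)=0$. The derivative $\dot\psi_0$ is non-negative, continuous, compactly supported and piecewise linear, with rational knots and values. There are countably many recipes.

Let $\xi_0,\xi_1,\dots$ be independent $N(0,I_n)$ vectors, independent of $u$. A recipe defines $v_0=0$ and

$$v_{l+1}=v_l-\gamma P\{\varphi(r+v_l)-E\varphi(r+v_l)\}+\sqrt{2\gamma}\,P\xi_l,\qquad l<N. \tag{8}$$

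Each $v_l$ lies in $\mathcal C$ and has mean zero.

**Lemma 3.** *For $F$ satisfying Assumption 2 and $0<\epsilon<1/2$, there is a recipe such that, for every design,*

$$E\big|E[v_N\mid r]-E[Pu\mid r]\big|^2\le15\epsilon k .$$

*Proof.* Put $\psi=\dot\rho$. Given $r$, the vector $Pu$ has density proportional to $\exp\{-\sum_i\rho(r_i+v_i)\}$ on $\mathcal C$. Let $W$ be a Brownian motion independent of $u$, and let

$$dV_t=-P\psi(r+V_t)\,dt+\sqrt2\,P\,dW_t,\qquad V_0=Pu .$$

The potential is convex and $C^2$, so this diffusion does not explode and preserves the conditional law (Roberts and Tweedie, 1996, Theorem 2.1). Thus $r+V_t\sim F^n$ and $E[V_t\mid r]=E[Pu\mid r]$ for all $t$.

Take $\xi_l=(W_{(l+1)\gamma}-W_{l\gamma})/\sqrt\gamma$ and $e_l=v_l-V_{l\gamma}$. By Jensen's inequality it suffices to show that $\delta_l=E|e_l|^2/k$ satisfies $\delta_N\le15\epsilon$.

*Choice of the recipe.* Fix $l$, and write $e=e_l$, $w=r+V_{l\gamma}$ and $a=Pw$. Call $i$ bad if $|w_i|>B$ or $|a_i|>B$. This has probability at most $2\sigma^2/B^2$, and $Ea_i^4\le Ch_i^2$. By the Cauchy–Schwarz inequality we can fix $B$, independently of the design, so that

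$$E\sum_{i\text{ bad}}a_i^2\le\epsilon k .$$

Let $c=\frac12\min_{|s|\le B+1}\ddot\rho(s)$, and choose $\lambda\le\min\{c/B,\,4c\epsilon/\sigma^2\}$. Adding a constant to $\psi_0$ does not change (8), so we centre it to have $E\psi_0(u_1)=0$. By approximating $\ddot\rho$ on a long interval, choose $\psi_0$ with $\dot\psi_0\ge c$ on $[-B-1,B+1]$ and

$$\|\psi_0-\psi\|_{L^2(F)}\le\lambda\sqrt\epsilon/2 .$$

This is possible because $\psi$ is monotone, square integrable and centred. Let $\Lambda$ be the Lipschitz constant of $\psi_0$.

*One step.* With $D=\psi_0(w+e)-\psi_0(w)$,

$$e_{l+1}=e-\gamma\{P(D-ED)+\lambda e+\lambda a-\zeta\},\qquad \zeta=\frac1\gamma\int_{l\gamma}^{(l+1)\gamma}P\{\psi(r+V_t)-\psi_0(w)\}\,dt. \tag{9}$$

For any centred $f\in L^2(F)$ we have $E|Pf(r+V_t)|^2=k\|f\|_{L^2(F)}^2$. Applying this to $\psi-\psi_0$ and to $\psi$ gives

$$(E|\zeta|^2)^{1/2}\le\sqrt k\,\big\{\lambda\sqrt\epsilon/2+\Lambda(\gamma\sqrt{\mathcal I}+\sqrt{2\gamma})\big\}\le\lambda\sqrt{\epsilon k}$$

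for small $\gamma$. Hence $Ee'\zeta\le\lambda k(\delta_l/4+\epsilon)$.

Write $e^{(i)}$ for the $i$th coordinate of $e$. If $i$ is not bad, then $e^{(i)}D_i\ge c\min\{|e^{(i)}|^2,|e^{(i)}|\}$. Treating $|e^{(i)}|\le1$ and $|e^{(i)}|>1$ separately gives

$$e^{(i)}(D_i+\lambda a_i)\ge-\lambda^2a_i^2/(4c).$$

If $i$ is bad, monotonicity of $\psi_0$ still gives

$$e^{(i)}(D_i+\lambda a_i)\ge-\lambda|e^{(i)}|^2/4-\lambda a_i^2 .$$

Summing, $Ee'(D+\lambda a)\ge-\lambda k(\delta_l/4+2\epsilon)$. Also $Ee'P(D-ED)=Ee'D$, because $Pe=e$ and $Ee=0$. Squaring (9) now yields

$$\delta_{l+1}\le\delta_l-\gamma\lambda(\delta_l-6\epsilon)+C\gamma^2(1+\delta_l),$$

with $C$ independent of $\gamma$ and $l$. If $C\gamma\le\lambda\epsilon$ and $\gamma\lambda\le1$, then $\delta_{l+1}\le(1-\gamma\lambda/2)\delta_l+7\gamma\lambda\epsilon$. Since $\delta_0=\sigma^2$, a large $N$ gives the claim. ∎

A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov, 1999), and the Poincaré inequality tensorises. Applying it to powers of $|f-Ef|$ gives the standard consequence

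$$\|f-Ef\|_{L^q}\le C_J\,q\,\big\||\nabla f|\big\|_{L^q},\qquad q\ge2. \tag{10}$$

This holds for all $F\in\mathcal G_J$ and all $C^1$ functions $f$ of $(u,\xi_0,\dots,\xi_{N-1})$ with polynomial growth.

**Lemma 4.** *Fix a recipe, $J$ and $\epsilon\in(0,1)$. There are $d$, $k_0$ and $C$ such that every design with $k\ge k_0$ admits a polynomial correction $T$ of degree at most $d$ with*

$$E\big|T-E[v_N\mid r]\big|^2\le\epsilon k,\qquad E|T|^4\le Ck^2,\qquad\text{for all }F\in\mathcal G_J .$$

*Proof.* For a random vector $w$, and a random matrix $U$ with columns in $\mathcal C$, define

$$\|w\|_{(q)}^q=\frac1k\sum_ih_iE|w_i|^q,\qquad\|U\|_{[q]}^q=\frac1kE\operatorname{tr}(UU')^{q/2}.$$

Both norms increase with $q$. Write $\nabla$ for the Jacobian. For $q\ge2$ and any $\mathcal C$-valued $e$ with mean zero,

$$\|P\operatorname{diag}(w)\|_{[q]}\le\|w\|_{(q)},\qquad\|e\|_{(q)}\le C_Jq\|\nabla e\|_{[q]},\qquad\|U_1U_2\|_{[q]}\le\|U_1\|_{[2q]}\|U_2\|_{[2q]}. \tag{11}$$

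For the first inequality, let $b$ run through an orthonormal eigenbasis of $P\operatorname{diag}(w)^2P$ in $\mathcal C$, and sum $(\sum_ib_i^2w_i^2)^{q/2}\le\sum_ib_i^2|w_i|^q$. The second follows from (10), $h_i\le1$ and $\sum_i\{(UU')_{ii}\}^{q/2}\le\operatorname{tr}(UU')^{q/2}$. The third is Hölder's inequality for Schatten norms. The argument for the second, in an orthonormal basis of $\mathcal C$, also gives

$$E|e|^4\le Ck^2\|\nabla e\|_{[4]}^4. \tag{12}$$

We prove the following claim by induction on $l\le N$.

*For all $q\ge2$ and $\delta>0$ there are $d$ and $k_0$ such that every design with $k\ge k_0$ admits a $\mathcal C$-valued polynomial $\tilde v_l$ in $(r,\xi)$, of degree at most $d$, with $E\tilde v_l=0$ and $\|\nabla(\tilde v_l-v_l)\|_{[q]}\le\delta$ for all $F\in\mathcal G_J$.*

Take $\tilde v_0=0$. For the induction step put $w=r+v_l$. It has mean zero, and the operator norm of $\nabla w$ is bounded by a constant $\Lambda$ that depends only on the recipe. By (10), $Ee^{b|w_i|}\le2$ for some $b>0$, uniformly in $i$, $F$ and the design.

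For any $b_1>0$, polynomials approximate every bounded continuous function in the norm $\sup_s|f(s)|e^{-b_1|s|}$. This is the classical solution of Bernstein's approximation problem for exponential weights (see Lubinsky, 2007). Given $\eta>0$, we can thus fix one non-constant polynomial $Q$ with $\|\dot Q(w)-\dot\varphi(w)\|_{(q)}\le\eta$ for all designs and all $F\in\mathcal G_J$.

Apply the induction hypothesis with exponent $4q\deg Q$ and tolerance $\delta_1\le1$. Put $e=\tilde v_l-v_l$ and $Y=PQ(r+\tilde v_l)$, a polynomial of bounded degree $d_1$. By Section 3.1, the means $EY$ lie, as $F$ varies, in a subspace of $\mathcal C$ of dimension at most $p(d_1)$. Let $\Pi$ be the projection on it, and define

$$\tilde v_{l+1}=\tilde v_l-\gamma(Y-\Pi Y)+\sqrt{2\gamma}\,P\xi_l .$$

This polynomial does not depend on $F$ and has mean zero. Moreover,

$$\begin{aligned}\nabla(\tilde v_{l+1}-v_{l+1})={}&\nabla e-\gamma P\operatorname{diag}\{\dot Q(w)-\dot\varphi(w)\}\nabla w-\gamma P\operatorname{diag}\{\dot Q(w+e)-\dot Q(w)\}\nabla w\\&-\gamma P\operatorname{diag}\{\dot Q(w+e)\}\nabla e+\gamma\Pi\nabla Y .\end{aligned}$$

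By (11) and Hölder's inequality,

$$\|\dot Q(w+e)\|_{(4q)}\le C,\qquad\|\dot Q(w+e)-\dot Q(w)\|_{(q)}\le C\delta_1,\qquad\|\nabla Y\|_{[2q]}\le C,$$

where $C$ depends on $Q$ but not on $\delta_1$. Therefore

$$\|\nabla(\tilde v_{l+1}-v_{l+1})\|_{[q]}\le\gamma\Lambda\eta+C\delta_1+C\{p(d_1)/k\}^{1/(2q)} .$$

Choose $\eta$, then $\delta_1$, then $k_0$. This proves the claim.

Finally let $T=E[\tilde v_N\mid r]$. This integrates over $\xi$ only, so $T$ is a polynomial in $r$ that does not depend on $F$. Both assertions follow from Jensen's inequality and (12), applied to $\tilde v_N-v_N$ and to $v_N$. ∎

Part (a) of the proposition follows from (4) and Lemmas 3 and 4.

For part (b), enumerate the recipes. Apply Lemma 4 with $\epsilon=1/J$ to the first $J$ of them, obtaining $T^{(1)},\dots,T^{(J)}$ of degree at most some $d$. Let $\delta_j(F)$ be the supremum over designs of $k^{-1}E|E[v_N\mid r]-E[Pu\mid r]|^2$ for recipe $j$. Then

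$$R(T^{(j)},F)\le R^*(F)+2k\{\delta_j(F)+1/J\},$$

and $\inf_j\delta_j(F)=0$ under Assumption 2, by Lemma 3. It remains to select among the $T^{(j)}$ by a polynomial rule. All bounds below are uniform over $\mathcal G_J$ and over designs with $k/n\le1/2-1/J$.

*Estimating the cumulants.* For $j\ge2$ put $S_j=n^{-1}\sum_ir_i^j$. By (10), $S_j-ES_j=O(n^{-1/2})$ in every $L^q$. The $j$th cumulant of $r_i$ is $\kappa_j\sum_lM_{il}^j$, and this sum is at most one in absolute value. So $ES_j$ equals $\alpha_j\kappa_j$ plus a polynomial in the lower cumulants with known bounded coefficients, where $\alpha_j=n^{-1}\sum_{i,l}M_{il}^j$. Now

$$\sum_{l\ne i}|M_{il}|^j\le\{h_i(1-h_i)\}^{j/2}\le2^{-j},\qquad(1-h_i)^j\ge2^{-j}+j2^{1-j}(\tfrac12-h_i),$$

the second bound by convexity. Summing over $i$ gives

$$\alpha_j\ge j2^{-j}(1-2k/n)\ge j2^{1-j}/J .$$

Solving recursively yields polynomials $\hat\kappa_j(r)$ of bounded degree with $\hat\kappa_j-\kappa_j=O(n^{-1/2})$ in every $L^q$.

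*Estimating the risks.* The functions $\varrho_j(F)=R(T^{(j)},F)/k$ are bounded on $\mathcal G_J$ by a constant $C_0$. They lie in the finite-dimensional space of functions on $\mathcal G_J$ spanned by the products of cumulants of total order at most $2d$. Fix a basis among these products. By equivalence of norms, the coefficients of $\varrho_j$ in this basis are bounded, and they are determined by the design. Substituting the estimated cumulants gives polynomials $\hat\varrho_j(r)$ of bounded degree with $\hat\varrho_j-\varrho_j=O(n^{-1/2})$ in every $L^q$.

*Selection.* Choose continuous weights $\omega_1,\dots,\omega_J\ge0$ on $[0,C_0]^J$ that sum to one, with $\omega_j(z)=0$ unless $z_j\le\min_lz_l+1/(2J)$. By convexity, $\sum_j\omega_j(\varrho)T^{(j)}$ has risk at most $\min_jR(T^{(j)},F)+k/(2J)$.

Approximate the $\omega_j$ within $\eta$ on the cube by polynomials $\tilde\omega_j$, and set

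$$T_J=\sum_j\tilde\omega_j(\hat\varrho)\,T^{(j)} .$$

By the Cauchy–Schwarz inequality and $E|T^{(j)}|^4\le Ck^2$, this is within $C(\eta+o(1))\sqrt k$ of $\sum_j\omega_j(\varrho)T^{(j)}$ in $L^2$. For small $\eta$ and then large $k_J$, its risk is at most $\min_jR(T^{(j)},F)+k/J$. Part (b) follows with $\epsilon_J(F)=2\min_{j\le J}\delta_j(F)+3/J$. ∎

### Proof of Proposition 5

We have $M_sy=M_su$ and $M_s\pi_sy=M_s\pi_su$. These vectors have the same law, and $\Psi$ is bounded. So every term of the sum in (6) has mean zero, which proves exact unbiasedness.

Assume without loss of generality that $q\le4$. Write $a\lesssim b$ for $a\le Cm^Cb$. Call a random vector *negligible* if its mean square is $\lesssim h^{c}K$ for some $c>0$, uniformly in $s$. By the choice of $m$, such a mean square is $o(K)$. Note that $A'\mathbf 1=0$, $|a_i|^2\le h$ and $K/n\le h$.

Let $\bar G,\bar\nu,\bar c$ be the versions of $G,\nu,c$ with sample averages replaced by expectations under $F$. Put $\eta=\bar c'\chi$ and $\tau=E\dot\eta(u_1)$. The map $(G,\nu)\mapsto c$ is bounded and Lipschitz, with constants $\lesssim1$.

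Fix $s$, and write $z=M_su$ and $\delta=u-z$. The columns $b_j$ of $I-M_s$ satisfy $|b_j|\le1$ and $\sum_j|b_j|^2\le3K$.

*Replacing $c(z)$ by $\bar c$.* By the Marcinkiewicz–Zygmund inequality, $\delta$ and $\sum_ia_i\chi(u_i)'$ have $L^q$ norms $\lesssim\sqrt K$. Since $\chi$ is Lipschitz, so does $\sum_ia_i\chi(z_i)'$. Also $|c(z)-\bar c|\lesssim1$ and $E|c(z)-\bar c|^2\lesssim K/n$. By Hölder's inequality, $\Psi(z)-A'\eta(z)$ is negligible.

*Linearisation.* Since $A'\delta=A'u$,

$$A'\eta(z)=A'\{\eta(u)-\tau u\}+A'w,\qquad w=\eta(z)-\eta(u)+\tau\delta .$$

Let $D=\operatorname{diag}\{\dot\eta(z_i)-\tau\}$. It is the sum of $\operatorname{diag}\{\dot\eta(u_i)-\tau\}$, whose entries are independent and centred, and a diagonal matrix with entries $\lesssim|\delta_i|$ in absolute value. Hence

$$\sum_jE|A'Db_j|^2\lesssim\sum_i|a_i|^2|b_i|^2+hE|\delta|^2\lesssim hK. \tag{13}$$

Replace $u_j$ by an independent copy, and let $\Delta$ be the change in $u_j$. Then $w$ changes by $-\Delta Db_j+\zeta$, where

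$$|\zeta_i|\lesssim\min\{\Delta^2b_{ij}^2,|\Delta b_{ij}|\}\quad(i\ne j),\qquad|\zeta_j|\lesssim|\delta_j|+|\Delta||b_j| .$$

The squared change in $A'w$ is therefore

$$\lesssim h^{-1/2}|A'Db_j|^2+h\delta_j^2+|b_j|^2\big\{\Delta^21(\Delta^2>h^{-1/2})+\min(h\Delta^4,\Delta^2)+h\Delta^2\big\}.$$

The expression in braces has expectation $O(h^{(q-2)/4})$. Summing over $j$ and using (13), the Efron–Stein inequality shows that $A'w-EA'w$ is negligible. Thus

$$\Psi(M_su)=A'\{\eta(u)-\tau u\}+\mu_s+\text{a negligible term},$$

with $\mu_s$ non-random.

The same expansion holds with $\pi_su$ in place of $u$, and with the same $\mu_s$. The constants cancel in (6). The average of the cyclic shifts of any vector is a multiple of $\mathbf 1$, which $A'$ annihilates. Therefore

$$S^{1/2}(\hat\beta-\beta)=A'\{\eta(u)+(1-\tau)u\}+\text{a negligible term}. \tag{14}$$

*The limit.* By Huber (1981, Chapter 4, Theorem 4.2), $\mathcal I$ is the supremum of $2E\dot g(u_1)-Eg(u_1)^2$ over compactly supported $C^1$ functions $g$, whether it is finite or not. Hence

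$$\mathcal I_m=\bar\nu'(\bar G+I/m)^{-1}\bar\nu=\sup_c\{2c'\bar\nu-c'\bar Gc-|c|^2/m\}\ \uparrow\ \mathcal I .$$

It follows that $\tau=\mathcal I_m/(\mathcal I_m+1/m)\to1$ and $E\eta(u_1)^2\le1/\mathcal I_m$.

If $\mathcal I=\infty$, then $\eta\to0$ in $L^2(F)$. Otherwise let $f$ be the density of $F$ and $\psi=-\dot f/f$. Then $E\eta(u_1)\psi(u_1)=\tau\to1$, so $\eta\to\psi/\mathcal I$ in $L^2(F)$.

The leading term of (14) has mean square $K\operatorname{Var}\{\eta(u_1)+(1-\tau)u_1\}$, which gives the limit of the risk. For fixed $K$ and finite $\mathcal I$, the Lindeberg theorem applied to $A'\psi(u)/\mathcal I$ gives the normal limit. ∎
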